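# Minimax Function Estimation between Arbitrary Order Constraints: Besov and Triebel Classes with $s>d/p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ belong to a ball of $B^s_{pq}(\mathbb R^d)$, with $p\ge1$ and $s>d/p$, and lie between two known functions $v$ and $w$. Dechevsky and MacGibbon (2009) showed that an estimator can be made to obey separated, sufficiently regular bounds without losing its $L_r$-rate. We allow arbitrary bounds, and replace the $L_r$-error of the initial estimator by a functional which is never larger and which reflects the room left between $v$ and $w$.

This improvement is best possible in Gaussian white noise, provided that some function between the bounds has norm at most a fixed fraction, less than one, of the radius. For each $1\le r\le\infty$ the new estimator is then minimax up to a factor independent of the bounds, the radius and the noise level. The minimax risk, including its logarithmic factors, is expressed through counts of dyadic cubes. It can be polynomially smaller than both the unconstrained risk and $\|w-v\|_r$. The results extend to $F^s_{pq}$ with $p<\infty$ and $q\ge1$.

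## 1 Introduction

Two kinds of prior information are common in non-parametric curve estimation: a smoothness class, and order constraints $v\le f\le w$. The wavelet estimators of Donoho et al. (1995) and Delyon and Juditsky (1996), and the kernel estimator of Lepski et al. (1997), use the first kind. Dechevsky and MacGibbon (2009, Theorems 2.1 and 3.1) enforce the second by clipping and mollifying a given estimator $\widehat f$. If $\mathbb E\|\widehat f-f\|_r^\rho\le\alpha_N$, their estimator obeys the bounds and has risk at most $C\alpha_N$. Unless $v$ is convex and $w$ is concave, they require the upper Baire function of $v$ to stay below the lower Baire function of $w$, and they need estimates for the averaged moduli of both bounds.

That theorem shows that the constraints do no harm to the rate. Our aim is to find out how much they help, and to construct an estimator which realizes the whole gain.

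Throughout, $1\le p,r\le\infty$, $0<q\le\infty$, $0<\rho<\infty$ and $\tau:=s-d/p>0$. Elements of $B^s_{pq}$ are taken to be continuous. For arbitrary $v,w:\mathbb R^d\to[-\infty,\infty]$ and $L>0$, put

$$\mathcal F=\{f:\ \|f\|_B\le L,\quad v(x)\le f(x)\le w(x)\text{ for all }x\},\tag{1}$$

where $\|\cdot\|_B$ is the Besov (quasi-)norm given in the Appendix. We assume that $\mathcal F\ne\emptyset$ and fix $f_0\in\mathcal F$. The bounds may be discontinuous, may touch, and may depend on the sample size.

Let $\mathcal D_j$ be the set of half-open dyadic cubes of side $2^{-j}$, and let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$. An *array* is a family of real numbers indexed by $\mathcal D$. A locally integrable function $h$ is identified with the array of its means $h_Q=|Q|^{-1}\int_Qh$.

**Definition 1.1** *The gap of the constraints on $Q\in\mathcal D$ is*

$$\Delta_Q=\max\Big\{\inf_Q\,(w-f_0),\ \inf_Q\,(f_0-v)\Big\}\in[0,\infty].\tag{2}$$

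For example, if $v\equiv0$ we may take $f_0=0$, and then $\Delta_Q=\inf_Qw$.

**Definition 1.2** *An array $(a_Q)$ is admissible if it is supported on finitely many pairwise disjoint cubes, $0\le a_Q\le\Delta_Q$, and*

$$\|a\|_b:=\Big\|\Big(2^{j\tau}\|(a_Q)_{Q\in\mathcal D_j}\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q}\le L.\tag{3}$$

*The effective error of an array $\xi$ is*

$$\Omega(\xi)=\sup_{a\text{ admissible}}\Big\|\sum_Q\min\{a_Q,|\xi_Q|\}\,1_Q\Big\|_r.\tag{4}$$

**Definition 1.3** *Let $\mathcal G\subset\mathcal F$ be non-empty and closed under locally uniform convergence; by default, $\mathcal G=\mathcal F$. Given a random array $y$, the constrained estimator $\widetilde f$ is a minimizer of $\Omega(y-g)$ over $g\in\mathcal G$.*

The array $y$ may be an initial estimator $\widehat f$, or simply the local averages of the data. We prove that $\|\widetilde f-f\|_r\le C\,\Omega(y-f)$ for every $f\in\mathcal G$, whatever the statistical model. We then prove that this bound gives the order of the minimax risk over $\mathcal F$ in Gaussian white noise, and in Gaussian regression with uniform random design, when $\|f_0\|_B\le\vartheta L$ for a fixed $\vartheta<1$.

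It is folklore that metric projection onto $\mathcal F$ at most doubles the $L_r$-error, and Chen et al. (2021) study shape-enforcing operators which do not increase the error. The main point here is therefore the replacement of $\|\cdot\|_r$ by $\Omega$, together with its optimality. For squared Euclidean loss in the Gaussian sequence model, Neykov (2023) expresses the minimax risk over any convex set by local entropy. This leaves the entropy of (1) to be found, and does not treat $r\ne2$. Krieg and Sonnleitner (2024) determine the worst-case error for Sobolev functions known exactly on an arbitrary finite set. That is a noiseless problem with touching bounds. DeVore et al. (2025) find how the Besov minimax risk depends on the noise level, without order constraints. We know of no earlier determination of the $L_r$ minimax risk which is uniform in $v$ and $w$.

Several ideas are borrowed. Fitting local averages, and analysing the fit on cubes where a function is nearly polynomial, go back to Nemirovski; see Nemirovski (2000) and Grasmair et al. (2018). The functional $\Omega$ is related to the optimal-recovery modulus in Donoho et al. (1995). Local infima of the bounds are used by Dechevsky and MacGibbon (2009). The logarithm in (7) below is the one familiar from sparse normal means (Donoho and Johnstone (1994)).

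Section 2 treats an arbitrary initial estimator, and Section 3 the minimax risk. Section 4 gives statistical models and explicit rates. The proofs are in Section 5, followed by remarks in Section 6. The Appendix collects the facts about function spaces which we use.

## 2 Correction of an arbitrary estimator

Unless otherwise stated, the constants $C,c>0$ and those implicit in $\asymp$ depend only on $d,s,p,q,r,\rho$ and, where it occurs, $\vartheta$.

**Lemma 2.1** *The functional $\Omega$ is even and subadditive. For a locally integrable function $\xi$, $\Omega(\xi)\le\|\xi\|_r$. If $w-v$ is measurable, then $\Omega(\xi)\le\|w-v\|_r$ for every array $\xi$.*

The key fact is that the inequality $\Omega(\xi)\le\|\xi\|_r$ can be reversed on differences of elements of $\mathcal F$.

**Lemma 2.2** *For all $f,g\in\mathcal F$,*

$$\|f-g\|_r\le C\,\Omega(f-g).\tag{5}$$

**Theorem 2.1** *Let $s>d/p$ and let $v,w$ be arbitrary, with $\mathcal F\neq\emptyset$. The minimizer $\widetilde f\in\mathcal G$ exists and can be chosen as a Borel function of $y$. For every $y$ and every $f\in\mathcal G$,*

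$$\|\widetilde f-f\|_r\le C\,\Omega(y-f).\tag{6}$$

*In particular, if $y=\widehat f$ and $\mathbb E\|\widehat f-f\|_r^\rho\le\alpha_N$, then*

$$\mathbb E\|\widetilde f-f\|_r^\rho\le C^\rho\,\mathbb E\,\Omega(\widehat f-f)^\rho\le C^\rho\alpha_N.$$

Since $\widetilde f\in\mathcal F$, it obeys the order constraints and the same norm bound as $f$. It requires neither a bandwidth nor knowledge of $\alpha_N$.

## 3 The minimax risk under general variable order constraints

The constraints enter the minimax risk only through the counts

$$K_j(a)=\#\{Q\in\mathcal D_j:\Delta_Q\ge a\}\in\{0,1,\dots,\infty\}.$$

The gap cannot decrease on passing to a subcube. Hence $K_j(a)\ge2^{(j-i)d}K_i(a)$ for $i\le j$.

**Definition 3.1** *Let $\sigma>0$. Consider triples $(a,j,k)$ with amplitude $a\in2^{\mathbb Z}$ and integers $j\ge0$, $1\le k\le K_j(a)$. Such a triple is $\sigma$-hidden if*

$$a^22^{-jd}\le\sigma^2\log\big(eK_j(a)/k\big).\tag{7}$$

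*A $\sigma$-profile is a finite family $(a_i,j_i,k_i)$ of $\sigma$-hidden triples with distinct amplitudes. Its cost and its size are, respectively,*

$$\Big\|\Big(2^{j\tau}\Big(\sum_{i:\,j_i=j}a_i^pk_i\Big)^{1/p}\Big)_{j\ge0}\Big\|_{\ell_q}\qquad\text{and}\qquad\Big(\sum_ia_i^rk_i2^{-j_id}\Big)^{1/r}.\tag{8}$$

*For infinite $p$ or $r$, the corresponding root of a sum means the largest $a_i$ in the sum. We denote by $\Psi(\sigma)\in[0,\infty]$ the supremum of the sizes of the $\sigma$-profiles of cost at most $L$.*

A triple describes $k$ bumps of height $a$ and width $2^{-j}$, placed among the $K_j(a)$ positions where they fit. Condition (7) says that noise of level $\sigma$ conceals their positions.

**Remark 3.1** If $\lambda\ge1$, every $\lambda\sigma$-profile of cost at most $\lambda L$ has size at most $2\lambda\Psi(\sigma)$. To see this, divide the amplitudes by the power of two in $[\lambda,2\lambda)$.

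We say that a random array $\xi$ has *noise level $\sigma$* if, for all $j$, all finite $S\subset\mathcal D_j$ and all $0<a\le L$,

$$\mathbb P\big(|\xi_Q|\ge a\text{ for all }Q\in S\big)\le\Big(2\exp\Big(-\frac{a^22^{-jd}}{2\sigma^2}\Big)\Big)^{\#S}.\tag{9}$$

Independence is not required.

**Lemma 3.1** *If $\xi$ has noise level $\sigma$, then $(\mathbb E\,\Omega(\xi)^\rho)^{1/\rho}\le C\,\Psi(\sigma)$.*

**Theorem 3.1** *Let $s>d/p$, let $v,w$ be arbitrary with $\mathcal F\ne\emptyset$, and let $\sigma>0$.*

*(A) If $f\in\mathcal G$ and $y-f$ has noise level $\sigma$, then*

$$\big(\mathbb E\|\widetilde f-f\|_r^\rho\big)^{1/\rho}\le C\,\Psi(\sigma).\tag{10}$$

*(B) Suppose that $\|f_0\|_B\le\vartheta L$ with $\vartheta<1$. Suppose also that the laws of the data satisfy $\mathrm{KL}(P_f,P_g)\le\|f-g\|_2^2/(2\sigma^2)$ for $f,g\in\mathcal F$. Then, the infimum being over all estimators,*

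$$\mathcal R:=\inf_{\widehat f}\sup_{f\in\mathcal F}\big(\mathbb E_f\|\widehat f-f\|_r^\rho\big)^{1/\rho}\ge c\,\Psi(\sigma).\tag{11}$$

*The constants do not depend on $v,w,f_0,L$ or $\sigma$.*

**Corollary 3.1** *Let $1\le p<\infty$, $1\le q\le\infty$ and $s>d/p$. Theorems 2.1 and 3.1 remain true when $\|\cdot\|_B$ is replaced by the Littlewood–Paley norm of $F^s_{pq}(\mathbb R^d)$, and $\ell_q$ is replaced by $\ell_p$ in (3) and (8).*

## 4 Applications

Let $U=[0,1)^d$. We consider three models.

- **White noise.** We observe $dY=f\,dx+\sigma\,dW$ on $\mathbb R^d$, and put $y_Q=Y(Q)/|Q|$.
- **Regression.** Here $v=w=0$ off $U$. We observe $(X_i,Y_i)$, $i\le N$, with $Y_i=f(X_i)+\varepsilon_i$. The $X_i$ are uniform on $U$, the $\varepsilon_i$ are standard normal, and all are independent. We put $y_Q=(N|Q|)^{-1}\sum_iY_i1_Q(X_i)$.
- **Density.** Here $v\ge0$, $w\in L_1$ and $\mathcal G=\{f\in\mathcal F:\int f=1\}$. We observe $N$ independent vectors $X_i$ with density $f\in\mathcal G$, and put $y_Q=(N|Q|)^{-1}\sum_i1_Q(X_i)$.

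**Corollary 4.1** *The bound (10) holds in all three models. In the last two, $\sigma=N^{-1/2}$ and $C$ depends also on $L$. If $\|f_0\|_B\le\vartheta L$ with $\vartheta<1$, then $\mathcal R\asymp\Psi(\sigma)$ in the first two models, with the same proviso on $C$.*

We now evaluate $\Psi$ for Besov classes. Write $\psi=L^{d/(2s+d)}\sigma^{2s/(2s+d)}$ for the classical rate.

**Corollary 4.2** *Let $p=q=\infty$ and $r<\infty$, and put $\Delta^*(x)=\sup_{Q\ni x}\min\{\Delta_Q,L|Q|^{s/d}\}$. Then*

$$\Psi(\sigma)\asymp\|\min\{\Delta^*,\psi\}\|_r.\tag{12}$$

*In particular, if the only order constraint is that $f$ vanishes on a non-empty closed set $A$, and $f_0=0$, then*

$$\Psi(\sigma)\asymp\|\min\{\psi,\,L,\,L\operatorname{dist}(\cdot,A)^s\}\|_r.$$

Thus constraints on a null set, such as a fine grid, can reduce the risk, although they do not change the distribution function of $w-v$.

**Corollary 4.3** *Let $p,r<\infty$, $r^*=p(2s+d)/d$ and $u(a)=(\psi/a)^{r^*}$. Suppose that $w-v$ is measurable and that $\mu(a)=|\{w-v\ge a\}|$ is finite for $a>0$. Then*

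$$\Psi(\sigma)^r\le C\sum_{a\in2^{\mathbb Z}}a^r\min\Big\{\mu(a),\ u(a)\log^{sp/d}\Big(e+\frac{\mu(a)}{u(a)}\Big)\Big\}.\tag{13}$$

*Now let $L=1$, $\sigma\le1$ and $v=f_0=0$.*

*(A) If $w(x)=(1+|x|)^{-d/\theta}$, with $0<\theta\le p$ and $\theta<r<r^*$, then, with constants depending also on $\theta$,*

$$\Psi(\sigma)\asymp\sigma^{\frac{2s(1-\theta/r)}{2s+d(1-\theta/p)}}.\tag{14}$$

*(B) If $w=\delta1_U$, with $\psi\le\delta\le\sigma^{2\tau/(2\tau+d)}$, and if $r>r^*$, then*

$$\Psi(\sigma)\asymp\delta\,(\psi/\delta)^{r^*/r}\,\log^{sp/(dr)}(e\delta/\psi).\tag{15}$$

**Remark 4.1** Consider the white noise model. If the upper bound in (A) is removed, then $K_0(1)=\infty$ and $\Psi(\sigma)\ge1$. There is then no unconstrained rate to preserve, whereas (14) is polynomial.

In (B), let $\delta$ be a power of $\sigma$ strictly between the two end points. Then (15) is polynomially smaller than $\|w-v\|_r=\delta$. It is also polynomially smaller than its own value at the upper end point, and hence than the minimax risk with no upper bound on $U$.

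## 5 Proofs

**Proof of Lemma 2.1.** Evenness is clear. Subadditivity follows from $\min\{a,x+x'\}\le\min\{a,x\}+\min\{a,x'\}$ for $a,x,x'\ge0$. The bound by $\|\xi\|_r$ is Hölder's inequality on disjoint cubes. The last bound holds because $\Delta_Q\le w-v$ on $Q$. $\square$

Put $n=[s]+1$. The proof of Lemma 2.2 uses the following fact.

**Lemma P1** *There are $\eta\in(0,1)$ and $l\in\mathbb N$, depending only on $d$ and $n$, with this property. For any $Q\in\mathcal D_j$ and any polynomials $P_1,P_2$ of degree less than $n$, there is $Q'\in\mathcal D_{j+l}$, $Q'\subset Q$, on which $|P_i|\ge\eta\sup_Q|P_i|$ for $i=1,2$.*

**Proof of Lemma P1.** We may assume that $Q=U$ and $\sup_U|P_i|=1$. The product $P_1P_2$ is not the zero polynomial. By compactness, $\max_{\overline U}|P_1P_2|\ge2\eta$ for some $\eta>0$ independent of the pair. At a point of maximum, both $|P_i|$ are at least $2\eta$. The normalized polynomials have a common Lipschitz constant. So, for $l$ large, any subcube of level $l$ whose closure contains this point will do. $\square$

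**Proof of Lemma 2.2.** Put $h=f-g$, $h_1=f-f_0$ and $h_2=g-f_0$. Let $E_Q$ denote the error of best uniform approximation on $Q$ by polynomials of degree less than $n$, and set

$$M_Q=\sup_Q|h|,\qquad e_Q=E_Q(h_1)+E_Q(h_2)\ge E_Q(h).$$

Call $Q$ *flat* if $M_Q>0$ and $e_Q\le\eta M_Q/8$. By continuity, each point where $h\ne0$ lies in a flat cube. Let $\mathcal P$ be the family of maximal flat cubes in $\mathcal D$. These are disjoint, and

$$|h|\le\sum_{Q\in\mathcal P}M_Q1_Q.\tag{P1}$$

If $Q\in\mathcal P\setminus\mathcal D_0$, its parent $\widehat Q$ is not flat, so $M_Q\le M_{\widehat Q}\le8e_{\widehat Q}/\eta$. Each parent has $2^d$ children. Applying (A1) of the Appendix, which also covers the cubes in $\mathcal D_0$, we get

$$\|(M_Q)_{Q\in\mathcal P}\|_b\le CL.\tag{P2}$$

Fix $Q\in\mathcal P$. One of $h_1,h_2$, say $h_*$, has $\sup_Q|h_*|\ge M_Q/2$. The best approximating polynomials of $h$ and $h_*$ therefore both have supremum norm at least $3M_Q/8$ on $Q$. Lemma P1 gives a subcube $Q'$ on which

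$$\min\{|h|,|h_*|\}\ge\tfrac38\eta M_Q-\tfrac18\eta M_Q=\tfrac14\eta M_Q.$$

Being continuous, $h$ and $h_*$ have constant signs on $Q'$. For $h$, this gives $|h_{Q'}|\ge\eta M_Q/4$. For $h_*$, the inequalities $v-f_0\le h_*\le w-f_0$ give $\Delta_{Q'}\ge\eta M_Q/4$.

Put $a_{Q'}=cM_Q$, where $c\le\eta/4$ is so small that, by (P2), $\|a\|_b\le L$. Every finite part of this array is admissible, and $a_{Q'}\le|h_{Q'}|$. Since $|Q'|=2^{-ld}|Q|$, exhausting $\mathcal P$ by finite families and using (P1) gives $\Omega(h)\ge c\,2^{-ld/r}\|h\|_r$. $\square$

**Proof of Theorem 2.1.** The set $\mathcal G$ is compact and metrizable for locally uniform convergence (see the Appendix). Give $\mathbb R^{\mathcal D}$ the product topology. By (4), the map $(y,g)\mapsto\Omega(y-g)$ is a supremum of continuous functions, so it is lower semicontinuous. A lower semicontinuous function on the product of a metrizable space and a compact metrizable space has a Borel selection of minimizers in the second variable (Bertsekas and Shreve (1978), Proposition 7.33). This gives $\widetilde f$. By Lemmas 2.2 and 2.1,

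$$\|\widetilde f-f\|_r\le C\big(\Omega(y-\widetilde f)+\Omega(y-f)\big)\le2C\,\Omega(y-f).$$

The last assertion follows from Lemma 2.1. $\square$

**Proof of Lemma 3.1.** For $a\in2^{\mathbb Z}$ and $j\ge0$, put

$$\sigma_j=\sigma2^{jd/2},\qquad t_{a,j}=a/\sigma_j,\qquad\nu_{a,j}=K_j(a)\exp(1-t_{a,j}^2/16),$$

$$T_{a,j}=\#\{Q\in\mathcal D_j:\Delta_Q\ge a,\ |\xi_Q|\ge a\}.$$

Call $(a,j)$ *exceptional* if $T_{a,j}>\nu_{a,j}$, and *regular* otherwise. An exceptional pair has $t_{a,j}>4$ and $1\le K_j(a)<\infty$.

Take an admissible array, and round each non-zero $\min\{a_Q,|\xi_Q|\}$ down to a power of two. This reduces the norm in (4) by at most a factor 2. Let $k_{a,j}\le T_{a,j}$ be the number of cubes of level $j$ with rounded value $a$. Let $c_j$ be the $j$-th term in (3) for the rounded array, so that $\|(c_j)\|_{\ell_q}\le L$. We estimate the regular and the exceptional contributions separately.

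*Step 1: regular pairs.* Put $m_{a,i}=k_{a,i}2^{-id}$ for regular pairs and $m_{a,i}=0$ otherwise. Let $m_a=\sum_im_{a,i}$. When $m_a>0$, let $j=j(a)$ be the least level with $\sum_{i\le j}m_{a,i}\ge m_a/2$, and put $k=k(a)=2^{jd}\sum_{i\le j}m_{a,i}$. Then

$$m_a/2\le k2^{-jd}\le m_a\le2\sum_{i\ge j}m_{a,i}.\tag{P3}$$

The integer $k$ counts the cubes of level $j$ inside a disjoint union of cubes with gap at least $a$. Hence $1\le k\le K_j(a)$.

We claim that $(a,j,k)$ is $6\sigma$-hidden. This is immediate if $t_{a,j}\le4$ or $K_j(a)=\infty$. Otherwise put $x=t_{a,j}^2/16>1$. Since $t_{a,i}^2\ge(j-i+1)t_{a,j}^2$ for $i\le j$,

$$k\le\sum_{i\le j}2^{(j-i)d}\nu_{a,i}\le K_j(a)\sum_{i\le j}e^{1-(j-i+1)x}\le K_j(a)\,e^{2-x}.$$

Thus $t_{a,j}^2\le32\log(eK_j(a)/k)$, which proves the claim.

The triples $(a,j(a),k(a))$ therefore form a $6\sigma$-profile. Let $c_j'$ be the $j$-th term of its cost. For $p<\infty$, (P3) gives

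$$(c_j')^p\le2\cdot2^{jsp}\sum_{i\ge j}\sum_aa^pm_{a,i}\le2\sum_{i\ge j}2^{-(i-j)sp}c_i^p.$$

For $p=\infty$ we have $c_j'\le c_j$, because $m_{a,j(a)}>0$. In both cases the cost is at most $CL$. By (P3), the regular contribution to the norm is at most twice the size of this profile. By Remark 3.1, it is at most $C\Psi(\sigma)$.

*Step 2: exceptional pairs.* If $k_{a,j}>0$, then $a2^{j\tau}\le L$. So only pairs in the deterministic set

$$I=\{(a,j):\ t_{a,j}>4,\ \ 1\le K_j(a)<\infty,\ \ a2^{j\tau}\le L\}$$

matter. Put $Z_{a,j}=T_{a,j}1\{T_{a,j}>\nu_{a,j}\}$. Whatever the admissible array, the exceptional contribution is at most

$$X=\Big(\sum_Ia^r2^{-jd}Z_{a,j}\Big)^{1/r}.$$

For $r=\infty$, this means the supremum of those $a$ for which some $Z_{a,j}$, $(a,j)\in I$, is positive. We have shown that $\Omega(\xi)\le C\Psi(\sigma)+2X$.

Fix $(a,j)\in I$ and drop the subscripts. For an integer $k>\nu$ we have $eK_j(a)/k<e^{t^2/16}$. By (9) and $t>4$,

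$$\mathbb P(T\ge k)\le\binom{K_j(a)}k\big(2e^{-t^2/2}\big)^k\le\big(2e^{-7t^2/16}\big)^k\le e^{-kt^2/4}.$$

It follows that $\mathbb P(Z\ge k)\le e^{-kt^2/4}$ for every integer $k\ge1$. Hence $\mathbb EZ^\beta\le C_\beta e^{-t^2/4}$ for every $\beta>0$.

Let $J$ be the set of levels occurring in $I$. It is finite, since $\sigma_j2^{j\tau}\le L$ for $j\in J$. For $r<\infty$ we may assume that $\rho\ge r$. For fixed $j$, the numbers $t_{a,j}$ lie in a geometric progression with ratio 2. Minkowski's inequality thus gives

$$(\mathbb EX^\rho)^{r/\rho}\le C\sum_I\sigma_j^r2^{-jd}\,t_{a,j}^r\,e^{-rt_{a,j}^2/(4\rho)}\le C\sum_{j\in J}\sigma_j^r2^{-jd}.$$

For $r=\infty$, we have $\mathbb EX^\rho\le\sum_Ia^\rho e^{-t_{a,j}^2/4}\le C\max_{j\in J}\sigma_j^\rho$. In either case,

$$(\mathbb EX^\rho)^{1/\rho}\le C\,\|(\sigma_j2^{-jd/r})_{j\in J}\|_{\ell_r}.\tag{P4}$$

For $j\in J$, let $b_j$ be the power of two in $(\sigma_j/2,\sigma_j]$. Then $K_j(b_j)\ge1$, and $(b_j,j,1)$ is $\sigma$-hidden. The $b_j$ with $j$ of a given parity are distinct, so these triples form two profiles. Each has cost at most $CL$, because $\sigma_j2^{j\tau}$ grows geometrically and is at most $L$ on $J$. By Remark 3.1, the right-hand side of (P4) is at most $C\Psi(\sigma)$. $\square$

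**Proof of Theorem 3.1.** Part (A) follows from Theorem 2.1 and Lemma 3.1.

For part (B), take a non-empty $\sigma$-profile of cost at most $L$, and put $m_i=k_i2^{-j_id}$. It suffices to bound $\mathcal R$ from below by a constant multiple of its size. We use the Varshamov–Gilbert construction and Fano's inequality (see Tsybakov (2009)) for each amplitude separately.

*Step 1: thinning.* If $r=\infty$, keep only the triple with the largest amplitude.

If $r<\infty$, split the triples into eight classes according to $\log_2a_i$ modulo 8, and keep a class with the largest $\sum a_i^rm_i$. Within this class, discard every $i$ with $m_i<64\sum_{a_l>a_i}m_l$. The discarded terms total at most

$$64\sum_lm_l\sum_{a_i<a_l}a_i^r\le\frac{64}{255}\sum_la_l^rm_l.$$

The remaining sum $V=\sum a_i^rm_i$ is therefore at least $1/16$ of the original one. The remaining triples satisfy

$$\sum_{a_l<a_i}a_l\le\frac{a_i}{255},\qquad\sum_{a_l>a_i}m_l\le\frac{m_i}{64}.\tag{P5}$$

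*Step 2: codes.* For each $i$, choose a finite number $K^{(i)}\ge k_i$ of cubes in $\mathcal D_{j_i}$ with gap at least $a_i$, such that (7) holds with $K^{(i)}$ in place of $K_{j_i}(a_i)$. From them form $k_i$ disjoint blocks of $z=[K^{(i)}/k_i]$ cubes. A word in $\{0,\dots,z\}^{k_i}$ selects at most one cube from each block, the letter 0 selecting none. We identify a word with its set of cubes.

Let $\mathcal C_i$ be a maximal set of words with pairwise Hamming distances greater than $k_i/8$. A Hamming ball of radius $k_i/8$ has at most $(8ez)^{k_i/8}\le(z+1)^{3k_i/4}$ elements. Hence $\#\mathcal C_i\ge2$ and

$$\log\#\mathcal C_i\ge\frac{k_i}4\log(z+1)\ge\frac{k_i}{12}\log\frac{eK^{(i)}}{k_i}.\tag{P6}$$

*Step 3: hypotheses.* Fix $\varphi\in C_0^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $|\{\varphi=1\}|\ge1/2$. Let $\varphi_Q$ be its translate and dilate to $Q$. For each chosen cube, put $\epsilon_{i,Q}=1$ if $\inf_Q(w-f_0)\ge a_i$. Otherwise $\inf_Q(f_0-v)\ge a_i$, and we put $\epsilon_{i,Q}=-1$. For $S=(S_i)\in\prod_i\mathcal C_i$ and $0<\kappa\le1/7$, define

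$$f_S=f_0+\kappa\sum_ig_i(S_i),\qquad g_i(S_i)=a_i\sum_{Q\in S_i}\epsilon_{i,Q}\,\varphi_Q.$$

At any point $x$, the positive terms $g_i$ add up to at most twice the largest of their amplitudes, hence to at most $2(w(x)-f_0(x))$. The negative terms are treated in the same way. Thus $v\le f_S\le w$.

Likewise, the total coefficient of $\varphi_Q$ in $\sum_ig_i$ is at most twice the largest amplitude attached to $Q$. By (A2), $\|f_S-f_0\|_B\le C\kappa L$. Since $\|f_0\|_B\le\vartheta L$, a sufficiently small constant $\kappa$ ensures that $f_S\in\mathcal F$.

*Step 4: separation.* The function $|g_i(S_i)-g_i(S_i')|$ is at most $a_i$, and it vanishes off a set of measure $2m_i$. If $S_i\ne S_i'$, it equals $a_i$ on a set of measure at least $m_i/16$. Remove from this set the points where a difference of larger amplitude is non-zero. By (P5), what remains has measure at least $m_i/32$, and $|f_S-f_{S'}|\ge\kappa a_i/2$ on it. The remaining sets are disjoint for different $i$. For $r<\infty$ we obtain

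$$\|f_S-f_{S'}\|_r^r\ge\frac{(\kappa/2)^r}{32}\sum_{i:\,S_i\ne S_i'}a_i^rm_i.\tag{P7}$$

For $r=\infty$, distinct hypotheses are at distance $\kappa a$, where $a$ is the only amplitude.

*Step 5: testing.* Let $S$ be uniformly distributed. Given an estimator $\widehat f$, let $\widehat S$ minimize $\|\widehat f-f_{\widehat S}\|_r$, so that $\|f_{\widehat S}-f_S\|_r\le2\|\widehat f-f_S\|_r$.

By (7) and (P6), two hypotheses differing only in coordinate $i$ have Kullback–Leibler divergence at most

$$\kappa^2a_i^2m_i/\sigma^2\le12\kappa^2\log\#\mathcal C_i\le\tfrac14\log\#\mathcal C_i.$$

This also bounds the mutual information between $S_i$ and the data, given the other coordinates. Let $\pi_i=\mathbb P(\widehat S_i\ne S_i)$, and let $H$ be the binary entropy. Fano's inequality gives

$$H(\pi_i)+\pi_i\log\#\mathcal C_i\ge\tfrac34\log\#\mathcal C_i.$$

Hence $H(\pi_i)/\log2+\pi_i\ge3/4$, which forces $\pi_i\ge1/8$. This proves (11) for $r=\infty$.

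For $r<\infty$, the variable $\sum_ia_i^rm_i1\{\widehat S_i\ne S_i\}$ lies in $[0,V]$ and has mean at least $V/8$. It is therefore at least $V/16$ with probability at least $1/16$. Now (P7) gives (11) for every $\rho>0$. $\square$

**Proof of Corollary 3.1.** Apart from compactness and the triangle inequality, the norm was used only in (P2) and in the bound for $f_S-f_0$.

With $\ell_p$ in place of $\ell_q$, disjointness of $\mathcal P$ gives

$$\|(M_Q)_{Q\in\mathcal P}\|_b=\Big\|\sum_{Q\in\mathcal P}|Q|^{-s/d}M_Q1_Q\Big\|_p.$$

For cubes of positive level, use $M_Q\le8e_{\widehat Q}/\eta$ and (A3). For level zero, use (A1) and $F^s_{pq}\hookrightarrow B^s_{p\infty}$. This proves (P2).

Next, number the thinned triples by increasing amplitude, so that $m_{i+1}\le m_i/64$. Put $\beta_i=2^{j_is}a_i$, and let $G_i$ be the union of the cubes in $S_i$. The set $G_i\setminus\bigcup_{l>i}G_l$ has measure at most $m_i$, and on it $\sum_l\beta_l1_{G_l}\le\sum_{l\le i}\beta_l$. Therefore

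$$\Big\|\sum_l\beta_l1_{G_l}\Big\|_p\le\Big\|\Big(\sum_{l\le i}64^{-(i-l)/p}\beta_lm_l^{1/p}\Big)_i\Big\|_{\ell_p}\le CL.$$

By (A4), $\|f_S-f_0\|_{F^s_{pq}}\le C\kappa L$. $\square$

**Proof of Corollary 4.1.** In white noise, the errors $y_Q-f_Q$, $Q\in\mathcal D_j$, are independent $N(0,\sigma^22^{jd})$ variables. This gives (9).

In the other two models, put $m=2^{-jd}\#S$. On the event in (9), one of the $2^{\#S}$ functions $\phi=\sum_{Q\in S}\pm1_Q$ satisfies

$$N^{-1}\sum_i(Z_i-\mathbb EZ_i)\ge am,$$

where $Z_i=Y_i\phi(X_i)$ in regression and $Z_i=\phi(X_i)$ in the density model. Since $\|f\|_\infty\le CL$, we have $\mathbb E|Z_i|^k\le k!\,C_1^km$ for $k\ge2$, with $C_1\ge1$ depending on $L$. For $a\le L$, Bernstein's inequality bounds each of these probabilities by $\exp\big(-Na^2m/(4C_1^2+2C_1L)\big)$. Thus the noise level is a constant multiple of $N^{-1/2}$, and Remark 3.1 applies. In the density model, $\mathcal G$ is closed by dominated convergence.

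In the first two models the Kullback–Leibler divergence equals $\|f-g\|_2^2/(2\sigma^2)$, so part (B) of Theorem 3.1 applies. $\square$

**Proof of Corollary 4.2.** Here a profile has cost at most $L$ exactly when each of its triples has $a2^{js}\le L$. For $a\le L$, let $j(a)$ be the largest such $j$. Then

$$\mu^*(a):=|\{\Delta^*\ge a\}|=2^{-j(a)d}K_{j(a)}(a),$$

while $\mu^*(a)=0$ for $a>L$. For $j\le j(a)$ we have $a^22^{-jd}/\sigma^2\ge(a/\psi)^{2+d/s}$. Hence, by (7) and the monotonicity of $\mu^*$,

$$\Psi(\sigma)^r\le\sum_{a\in2^{\mathbb Z}}a^r\mu^*(a)\min\big\{1,e^{1-(a/\psi)^{2+d/s}}\big\}\le C\|\min\{\Delta^*,\psi\}\|_r^r.$$

Conversely, let $a\le\min\{L,2^{-d}\psi\}$. Then $a^22^{-j(a)d}/\sigma^2\le2^d(a/\psi)^{2+d/s}\le1$, so every triple $(a,j(a),k)$ is $\sigma$-hidden. Therefore $\Psi(\sigma)^r\ge\sum_{a\le2^{-d}\psi}a^r\mu^*(a)$, and (12) follows.

In the particular case, put $D=L\min\{1,\operatorname{dist}(\cdot,A)^s\}$. For $a\le L$, the set $\{\Delta^*\ge a\}$ is the union of the cubes of level $j(a)$ which miss $A$. It contains $\{D\ge Ca\}$. Also, $D\ge ca$ on the concentric cube of half the side in each of these cubes. Comparing distribution functions completes the proof. $\square$

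**Proof of Corollary 4.3.** Take a triple from a $\sigma$-profile of cost at most $L$, and put $m=k2^{-jd}$. Since $2^{-jd}K_j(a)\le\mu(a)$,

$$m\le\mu(a),\qquad m\le(L/a)^p2^{-jsp},\qquad2^{-jd}\le\sigma^2a^{-2}\log(e\mu(a)/m).$$

The last two inequalities give $m\le u(a)\log^{sp/d}(e\mu(a)/m)$. Considering $m\le u(a)$ and $m>u(a)$ separately, we obtain (13).

(A) Here $\mu(a)\le Ca^{-\theta}$. The number $a_0=\sigma^{2s/(2s+d-\theta d/p)}\in[\sigma,1]$ satisfies $u(a_0)=a_0^{-\theta}$. Use the first term of the minimum in (13) for $a\le a_0$, and the second for $a>a_0$. Since $\theta<r<r^*$, this gives $\Psi(\sigma)^r\le Ca_0^{r-\theta}$.

For the converse, choose $j\ge0$ with $2^{jd}\asymp(a_0/\sigma)^2$, and put $R=\lceil a_0^{-\theta/d}\rceil$. Choose a power of two $a\asymp a_0$ with $w\ge a$ on $[0,R)^d$. The triple $(a,j,R^d2^{jd})$ is $C\sigma$-hidden, has cost at most $C$, and has size of order $a_0^{1-\theta/r}$. Remark 3.1 gives (14).

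(B) Put $\ell=\log(e\delta/\psi)\le(\delta/\psi)^2$. Here $\mu(a)=1\{a\le\delta\}$. Since $r>r^*$, (13) gives $\Psi(\sigma)^r\le C\delta^ru(\delta)\ell^{sp/d}$.

For the converse, note that $\sigma^2\ell/\delta^2\le1$, and choose $j\ge0$ with $2^{-jd}\asymp\sigma^2\ell/\delta^2$. Then

$$m:=(\delta2^{js})^{-p}\asymp u(\delta)\ell^{sp/d}\le(\psi/\delta)^p\le1.$$

The upper restriction on $\delta$ gives $m2^{jd}=(\delta2^{j\tau})^{-p}\ge c$. So there is an integer $k\in[1,2^{jd}]$ with $k\asymp m2^{jd}$, and it satisfies $\log(e2^{jd}/k)\ge c\ell$. Let $a$ be the power of two in $(\delta/2,\delta]$. The triple $(a,j,k)$ is $C\sigma$-hidden, has cost at most $C$, and has size of order $\delta m^{1/r}$. Remark 3.1 gives (15). $\square$

## 6 Concluding remarks

**Remark 6.1** The theorems of Dechevsky and MacGibbon (2009) also cover smoothness classes containing discontinuous functions, and they have explicit constants. Our improvement concerns the range $s>d/p$, which is the one assumed in their Corollary 4.2. The estimator $\widetilde f$ depends on $s,p,q,L,r$ and $f_0$, but not on the noise level. We do not claim adaptation to unknown smoothness, or computational efficiency. In the density model we have proved only the upper bound.

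**Remark 6.2** Some slack in the radius is necessary in part (B) of Theorem 3.1. Take the Hilbert space $F^s_{22}$, a non-zero smooth bump $v\ge0$, and $w=\infty$. If $L$ is the least norm of a function above $v$, then $\mathcal F$ is a single point, although $\Psi(\sigma)>0$.

**Remark 6.3** Fixed constraints on a bounded domain do not change the order of $\Psi$, unless they determine $f$. Suppose that $v=w$ off $U$ and $\mathcal F\ne\{f_0\}$. Then $K_j(a)\le2^{jd}$. Some cube, say of level $l$, has a positive gap, so $K_{j+l}(a)\ge2^{jd}$ for all small $a$. The map $(a,j,k)\mapsto(ca,j+l,k)$, with $c$ a small power of two, now shows that $\Psi$ has the same order as when $K_j\equiv2^{jd}$. The constants in this comparison depend on $v,w,f_0$ and $L$. Gains in the rate thus come from bounds which are narrow relative to the noise, or which narrow at infinity.

## Appendix: Preliminaries and notation

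We write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R^d)$, $|\cdot|$ for the Lebesgue measure of a set, and $[\cdot]$ for the integer part. With $n=[s]+1$ and the integral modulus of smoothness $\omega_n$, we define $\|h\|_B$ as the $\ell_q$-(quasi-)norm of the sequence consisting of $\|h\|_p$ and $2^{js}\omega_n(h;2^{-j})_p$, $j\ge0$. Its power $\min\{1,q\}$ is subadditive. We use freely that convolution with a geometrically decaying sequence is bounded on every $\ell_q$.

For $s>d/p$, the following two estimates are standard (cf. DeVore and Popov (1988)):

$$\big\|(\sup\nolimits_Q|h|)_{Q\in\mathcal D_0}\big\|_{\ell_p}+\|(E_Q(h))_{Q\in\mathcal D}\|_b\le C\|h\|_B,\tag{A1}$$

$$\Big\|\sum_Qa_Q\varphi_Q\Big\|_B\le C\|a\|_b\qquad\text{for finitely supported }a.\tag{A2}$$

For (A1), the Jackson–Whitney estimate provides piecewise polynomials $P_i$ on $\mathcal D_i$, of degree less than $n$, with $\|h-P_i\|_p\le C\omega_n(h;2^{-i})_p$. By the equivalence of norms on polynomials, for $j\le i$,

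$$\big\|(\sup\nolimits_Q|P_{i+1}-P_i|)_{Q\in\mathcal D_j}\big\|_{\ell_p}\le C2^{id/p}\omega_n(h;2^{-i})_p.$$

Sum over $i\ge j$ and use $\tau>0$. For the first term of (A1), add the contribution of $P_0$.

For (A2), let $h_i$ be the part of the sum at level $i$, and let $c_i$ be the $i$-th term in (3). Then $\|h_i\|_p\le2^{-is}c_i$ and $\omega_n(h_i;2^{-j})_p\le C\min\{1,2^{n(i-j)}\}2^{-is}c_i$. Sum over $i$ and use $0<s<n$.

For $1\le p<\infty$, $1\le q\le\infty$ and $s>d/p$, we also use

$$\Big\|\sup_{Q\in\mathcal D}|Q|^{-s/d}E_Q(h)1_Q\Big\|_p\le C\|h\|_{F^s_{pq}},\tag{A3}$$

$$\Big\|\sum_Qa_Q\varphi_Q\Big\|_{F^s_{pq}}\le C\Big\|\sum_Q|Q|^{-s/d}|a_Q|1_Q\Big\|_p.\tag{A4}$$

The first follows from the characterization of $F^s_{p\infty}$ by oscillations (Triebel (1992), Theorem 3.5.1). The second follows from atomic synthesis in $F^s_{p1}$ (Frazier and Jawerth (1990)). In both cases one uses $F^s_{p1}\hookrightarrow F^s_{pq}\hookrightarrow F^s_{p\infty}$.

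Finally, for $s>d/p$ both scales embed into a Hölder space of bounded functions. Their closed balls are closed under locally uniform convergence, by Fatou's lemma. The Arzelà–Ascoli theorem then shows that $\mathcal F$ is compact in that topology.
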